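# The Minimax Price of a Sharp Squared-Loss Oracle Inequality in Smooth Expectile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential weighting of expectile regression estimators matches the best candidate in prediction risk, but its guarantee under squared loss carries the factor $\max(\tau,1-\tau)/\min(\tau,1-\tau)$. We determine the cost of replacing this factor by one. Suppose that $\tau\ne1/2$, the design density on $[0,1]^d$ is unknown but bounded below, the conditional second moment and conditional density of the response are bounded, and the conditional law is Hölder of order $\beta$ in the covariate. For $M$ given candidates and $n$ observations, the minimax remainder in expectation is of order
$$\min\{(\log M)/n,\ n^{-2\beta/(2\beta+d)}\}+n^{-4\beta/d}.$$
For fixed $M$, the classical rate of aggregation is therefore attainable exactly when $\beta\ge d/4$. Aggregates in the linear span of the candidates need $\beta\ge d/2$, and an explicit weighting scheme attains this second threshold for bounded responses and candidates. We also find the exact rate when the conditional distribution function is only Hölder in the response. The optimal aggregate comes from a minimax theorem, and we give no efficient algorithm for it.

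**Keywords:** Expectile regression, Minimax rate, Model aggregation, Nuisance function, Oracle inequality.

## 1 Introduction

For $\tau\in(0,1)$, the $\tau$th expectile of a distribution minimizes the mean of the asymmetric squared error $\Psi_\tau(u)=|\tau-I(u<0)|u^2$ (Newey and Powell, 1987). The conditional expectile $e_\tau(\mathbf x)$ describes how the tails of a response move with the covariates, and it serves as a measure of risk. In both uses the curve itself is the object of interest, so an estimator is naturally judged by its squared distance from $e_\tau$.

Suppose that candidates $f_1,\dots,f_M$ have been fitted and $n$ further observations are available. In mean regression one can match the squared loss of the best candidate up to an additive remainder of order $(\log M)/n$, and this order is optimal (Tsybakov, 2003; Catoni, 2004; Lecué and Rigollet, 2014; Høgsgaard et al., 2026). Such an inequality, with leading constant one, is called sharp. Gu and Zou (2019) proved a sharp inequality for the prediction risk of exponentially weighted expectile estimators. Under squared loss, their bound multiplies the loss of the best candidate by $\max(\tau,1-\tau)/\min(\tau,1-\tau)$, which is 19 at $\tau=0.95$. The factor enters because excess prediction risk is a weighted squared loss (see also Farooq and Steinwart, 2019), and the weight depends on the unknown conditional law.

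The closest general remedy is orthogonal statistical learning (Foster and Syrgkanis, 2023). One estimates the nuisance functions, builds a loss that is insensitive to their errors to first order, and pays the fourth power of those errors. A remainder of order $1/n$ then requires pilot estimators with root mean squared error $O(n^{-1/4})$. Over Hölder classes this means $\beta\ge d/2$. We know of no earlier determination of the best possible remainder for expectiles.

In this article we find that remainder, up to constants, for all $n$, $M$ and $\beta$, under the conditions of Section 2.1. For bounded conditional densities and $\tau\neq1/2$, the results are as follows.

1. The minimax remainder contains the additional term $n^{-4\beta/d}$, so the threshold for the classical rate is $\beta=d/4$. More smoothness in the response does not lower the threshold.
2. The $n^{-1/4}$ requirement is needed only for the *bias* of the pilot estimators. Their variance need only be bounded. This holds in a general theorem that makes no Hölder assumption in the covariate.
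3. When $d/4\le\beta<d/2$, the classical rate is attainable, but not within the linear span of the candidates. This excludes hold-out selection, stacking and exponential weighting, however the weights are computed.

The value $d/4$ is familiar from the estimation of smooth functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2009), where higher-order expansions or undersmoothing remove the bias (Newey and Robins, 2018). The third result shows that estimating the candidates' losses and then weighting them cannot reach $d/4$ here. We use a different mechanism. The nonlinearity of the expectile causes a bias only where the curve is uncertain, and there further observations improve on the candidates. We show that the improvement pays for the bias.

Several tools are borrowed. The information chain rule is used as in Barron (1987) and Yang and Barron (1999), and it is combined with minimax duality as in Lattimore and Szepesvári (2019). The lower bounds use moment matching (Lepski et al., 1999). A related advantage of leaving the candidate class, in the leading constant for density estimation, was found by Bousquet et al. (2019).

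Section 2 gives the minimax remainder and the general oracle inequality. Section 3 treats aggregates in the span of the candidates. All proofs are in the appendix.

## 2 Sharp Aggregation under Squared Loss

### 2.1 Setup and notation

Let $Z_i=(\mathbf X_i,Y_i)$, $1\le i\le n$, be independent copies of $(\mathbf X,Y)\sim P$ on $[0,1]^d\times\mathbb R$. Write $Q_{\mathbf x}$ for the conditional law of $Y$, $F(\cdot|\mathbf x)$ for its distribution function, and $\|g\|^2=\mathbb Eg(\mathbf X)^2$. The expectile of a law $Q$ is $\mathscr E^\tau(Q)$, so $e_\tau(\mathbf x)=\mathscr E^\tau(Q_{\mathbf x})$. Put $\underline c=\min(\tau,1-\tau)$, $\bar c=\max(\tau,1-\tau)$ and $\psi(u)=|\tau-I(u<0)|u$, and define
$$G(t,\mathbf x)=\mathbb E\{\psi(Y-t)\mid\mathbf X=\mathbf x\},\qquad w(t,\mathbf x)=\tau+(1-2\tau)F(t|\mathbf x)\in[\underline c,\bar c].$$
The function $G(\cdot,\mathbf x)$ has derivative $-w(\cdot,\mathbf x)$ and vanishes at $e_\tau(\mathbf x)$. Hence
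$$G(t,\mathbf x)=\int_t^{e_\tau(\mathbf x)}w(s,\mathbf x)\,ds.\tag{1}$$

We write $g\in\mathcal H(\beta,L)$ if for each $\mathbf x$ there is a polynomial $T_{\mathbf x}$ of degree less than $\beta$ with $|g(\mathbf z)-T_{\mathbf x}(\mathbf z)|\le L|\mathbf z-\mathbf x|^\beta$ on $[0,1]^d$. For $\beta>0$ and $0<\kappa\le1$, let $\mathcal P(\beta,\kappa,L)$ consist of the laws that satisfy the following conditions.

**(C1)** $P$ has a Lebesgue density, and $\mathbb E(Y^2|\mathbf X=\mathbf x)\le L$ for all $\mathbf x$.

**(C2)** $|F(t|\mathbf x)-F(t'|\mathbf x)|\le L|t-t'|^\kappa$ for all $t,t',\mathbf x$.

**(C3)** The density of $\mathbf X$ is at least $1/L$, and $F(t|\cdot),G(t,\cdot)\in\mathcal H(\beta,L)$ for every $t$.

The case $\kappa=1$ is that of a bounded conditional density. No smoothness is required of the design density. By (1), every law with second moment at most $L$ has its expectile in $[-A,A]$, where $A=\bar c\sqrt L/\underline c$.

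The candidates are arbitrary bounded measurable functions. They are treated as fixed, as they would be after conditioning on a training sample. The minimax remainder is
$$\Delta_{n,M}=\sup_{f_1,\dots,f_M}\ \inf_{\hat e}\ \sup_{P\in\mathcal P(\beta,\kappa,L)}\Big\{\mathbb E\|\hat e-e_\tau\|^2-\min_{j\le M}\|f_j-e_\tau\|^2\Big\},\tag{2}$$
where the infimum is over all estimators. Positive constants $c,C$ may depend on $\tau$, $d$ and the parameters in the conditions, but never on $n$, $M$ or the candidates.

### 2.2 The minimax remainder

**Theorem 1.** *Let $\tau\ne1/2$, $\beta>0$, $0<\kappa\le1$ and $L\ge9$. For all $n\ge1$ and $M\ge2$,*
$$\Delta_{n,M}\asymp\min\Big\{\frac{\log M}{n},\ n^{-\frac{2\beta}{2\beta+d}}\Big\}+n^{-\frac{2\beta(1+\kappa)}{d+2\beta(1-\kappa)}}.\tag{3}$$
*The lower bound holds even if $\mathbf X$ is known to be uniform, $|Y|\le3$ and $|f_j|\le1$. In particular, for fixed $M$, $\Delta_{n,M}=O(1/n)$ if and only if $\beta\kappa\ge d/4$.*

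**Remark 1.** The first term in (3) is the better of two familiar options: aggregate as in mean regression, or ignore the candidates and estimate the curve nonparametrically. The second term is the price of $\tau\ne1/2$. It does not depend on $M$, and it equals $n^{-4\beta/d}$ when $\kappa=1$.

Additional smoothness in the response does not move the threshold.

**Proposition 1.** *Let $\tau\ne1/2$, $L\ge9$ and $\beta<d/4$. There is a subclass of $\mathcal P(\beta,1,L)$ whose conditional densities are infinitely differentiable in $y$, with each derivative uniformly bounded, on which the minimax remainder for $M=2$ is at least $cn^{-8\beta/(4\beta+d)}$. This is of larger order than $1/n$.*

### 2.3 An oracle inequality from pilot estimators with small bias

The upper bound uses smoothness in the covariate only through the following property of a family $\mathcal P$.

**(C4)** There are $a,L'>0$ with this property. For every $m\ge1$, $\mathbf x$ and $|t|\le A$, there are statistics $\hat G,\hat w$ of $m$ observations that estimate $G(t,\mathbf x)$ and $w(t,\mathbf x)$, under every $P\in\mathcal P$, with absolute bias at most $L'm^{-a}$ and variance at most $L'm^{-2a(1-\kappa)}$.

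**Theorem 2.** *Let $\mathcal P$ be any family satisfying (C1), (C2) and (C4), and put $\alpha=\min\{1,2a(1+\kappa)\}$. Given finitely or countably many candidates $f_j$, and weights $\pi_j>0$ summing to one, there is an estimator $\hat e$ such that, for every $P\in\mathcal P$,*
$$\mathbb E\|\hat e-e_\tau\|^2\le\inf_j\Big\{\|f_j-e_\tau\|^2+\frac{C\log(1/\pi_j)}{n}\Big\}+Cn^{-\alpha}.\tag{4}$$

**Remark 2.** For $\kappa=1$, the last term is $O(1/n)$ as soon as the pilot estimators have bias $O(m^{-1/4})$ and bounded variance. Nothing is assumed about the dependence between their errors at different points. Local polynomials based on about a constant number of neighbors have bias $O(m^{-\beta/d})$, which explains the threshold $d/4$.

**Remark 3.** The estimator in Theorem 2 is a minimax rule for the excess loss over $\mathcal P$, and it depends on $\mathcal P$. We establish its existence only. Efficient computation and adaptation to $\beta$ remain open.

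## 3 Aggregation within the Span of the Candidates

Let $\Delta^{\rm span}_{n,M}$ be defined as in (2), with the restrictions that $|Y|\le L$, $|f_j|\le L$, and $\hat e$ is a linear combination of the $f_j$ with data-dependent coefficients.

The following procedure applies the multiplicative weights of Cesa-Bianchi et al. (2007), in the linearized form also used by Wintenberger (2017), to an orthogonal pseudo-response.

**Algorithm 1.** Let $n\ge7$, $m=\lfloor n/7\rfloor$, $N=n-6m$ and $B=A+(\bar c/\underline c)(L+A)$.

1. From $5m$ observations, compute the pilot estimator $\tilde e$ of Lemma 2.
2. From $m$ further observations, compute $\hat w$ of Lemma 1 with $h=m^{-1/(2\beta+d)}$. Let $\tilde w(\mathbf x)$ be $\hat w(\tilde e(\mathbf x),\mathbf x)$ clipped to $[\underline c,\bar c]$.
3. Relabel the remaining observations $1,\dots,N$, and set $\tilde Y_i=\tilde e(\mathbf X_i)+\psi(Y_i-\tilde e(\mathbf X_i))/\tilde w(\mathbf X_i)$.
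4. Start from $W_{j,1}=1/M$. For $i=1,\dots,N$, set $g_i=\sum_jW_{j,i}f_j$ and
$$z_{j,i}=\{f_j(\mathbf X_i)-g_i(\mathbf X_i)\}\{\tilde Y_i-g_i(\mathbf X_i)\},\qquad W_{j,i+1}=W_{j,i}\Big(1+\frac{z_{j,i}}{16B^2}\Big).$$
5. Return $\hat e=N^{-1}\sum_ig_i$.

**Theorem 3.** *Let $\tau\ne1/2$, $\beta>0$, $0<\kappa\le1$, $L\ge9$, $n\geq 7$ and $M\ge2$.*

*(a) If $P\in\mathcal P(\beta,\kappa,L)$, $|Y|\le L$ and $|f_j|\le L$, then Algorithm 1 returns a convex combination of the candidates satisfying*
$$\mathbb E\|\hat e-e_\tau\|^2\le\min_j\|f_j-e_\tau\|^2+C\Big\{\frac{\log M}{n}+n^{-\frac{2\beta(1+\kappa)}{2\beta+d}}\Big\}.$$

*(b) If $\beta\kappa<d/2$, then for every $\eta>0$ there is $c_\eta>0$ such that*
$$\Delta^{\rm span}_{n,M}\ge c_\eta\, n^{-\frac{2\beta(1+\kappa)}{2\beta+d}-\eta}.$$

*Consequently, for fixed $M$, $\Delta^{\rm span}_{n,M}=O(1/n)$ if and only if $\beta\kappa\ge d/2$.*

**Remark 4.** Theorems 1 and 3 separate the two kinds of aggregate by a power of $n$. For example, take $\kappa=1$, $\beta=d/4$ and $M=2$. The unrestricted remainder is of order $1/n$, whereas the best remainder within the span is $n^{-2/3+o(1)}$.

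**Remark 5.** Here is a heuristic for the gap when $\kappa=1$. Let the conditional law fluctuate by $\rho$ on each of $k$ small cells. Through the nonlinearity of the expectile, the fluctuations can shift the average of the curve by order $\rho^2$ without the shift being detectable. This costs $\rho^4$. An estimator that leaves the span can, however, learn a small part of the fluctuations, and so gain order $(n/k)\rho^4$. The gain covers the cost unless $k\gtrsim n$, and smoothness then forces $\rho^4\lesssim n^{-4\beta/d}$.

## Appendix: Proofs

We write $e$ for $e_\tau$. The first two lemmas construct the pilot estimators. Lemma 1 uses the norming-set argument of Jetter et al. (1999).

**Lemma 1.** *Assume (C1) and (C3). For $m\ge1$ and $m^{-1/d}\le h\le1$, there are weights $\ell_i(\mathbf x)$, depending only on $\mathbf x,\mathbf X_1,\dots,\mathbf X_m$, such that*
$$\hat G(t,\mathbf x)=\sum_i\ell_i(\mathbf x)\psi(Y_i-t),\qquad \hat w(t,\mathbf x)=\sum_i\ell_i(\mathbf x)|\tau-I(Y_i<t)|$$
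*have absolute bias at most $Ch^\beta$ and mean squared error at most $C\{h^{2\beta}+(mh^d)^{-1}\}$, uniformly in $\mathbf x$ and $|t|\le A$.*

*Proof.* Polynomials $T$ of degree less than $\beta$ satisfy $\|\nabla T\|_\infty\le C\|T\|_\infty$ on the unit cube. Hence there is an integer $q$ with the following property. If a cube is cut into $q^d$ equal subcubes and one point is taken from each, the maximum of $|T|$ over these points is at least half of its maximum over the cube. By the Hahn–Banach theorem, evaluation at any point of the cube is then reproduced, for all such $T$, by weights on these points with $\ell_1$ norm at most 2.

Let $h_l=\min(1,2^lh)$ for $l=0,1,\dots$, stopping when $h_l=1$. The cube $B_l=(1-h_l)\mathbf x+[0,h_l]^d$ contains $\mathbf x$ and lies in $[0,1]^d$. Call $l$ good if every subcube of $B_l$ contains at least $N_0=\lceil mh^d/(2Lq^d)\rceil$ design points. By the Chernoff bound,
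$$\mathbb P(l\text{ is not good})\le q^d\exp(-cmh_l^d).$$

Let $\hat l$ be the first good level. Averaging the weights of $N_0$ disjoint choices of points gives reproducing weights on $B_{\hat l}$ with $\sum|\ell_i|\le2$ and $\sum\ell_i^2\le4/N_0$. For definiteness, use the reproducing weights of least Euclidean norm among those on $B_{\hat l}$ with $\sum|\ell_i|\le2$. If no level is good, set all weights to zero.

When a good level exists, the conditional bias given the design is at most $Ch_{\hat l}^\beta$, and the conditional variance is at most $C/N_0$. Since $mh^d\ge1$,
$$\mathbb E\big[h_{\hat l}^{2\beta};\ \text{some level is good}\big]\le h^{2\beta}\Big\{1+q^d\sum_{l\ge1}2^{2\beta l}\exp(-c2^{(l-1)d})\Big\}\le Ch^{2\beta}.$$
The probability that no level is good is at most $q^de^{-cm}\le Ch^{2\beta}$, and both targets are bounded. The two claims follow. □

**Lemma 2.** *Assume (C1) and (C3), and let $r_m=m^{-\beta/(2\beta+d)}$. There is an estimator $\tilde e$ with values in $[-A,A]$, based on $5m$ observations, such that $\sup_{\mathbf x}\mathbb E|\tilde e(\mathbf x)-e(\mathbf x)|^4\le Cr_m^4$.*

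*Proof.* Let $\tilde G$ be the pointwise median of five independent copies of $\hat G$ with $h=m^{-1/(2\beta+d)}$. Chebyshev's inequality gives $\mathbb P(|\tilde G-G|\ge z)\le C(r_m/z)^6$. Define
$$\tilde e(\mathbf x)=-A+\int_{-A}^AI\{\tilde G(t,\mathbf x)>0\}\,dt.$$
The same formula with $G$ in place of $\tilde G$ gives $e(\mathbf x)$. By (1), the two indicators can differ only if $|\tilde G-G|\ge\underline c|t-e(\mathbf x)|$. Minkowski's inequality now yields
$$\{\mathbb E|\tilde e(\mathbf x)-e(\mathbf x)|^4\}^{1/4}\le\int_{\mathbb R}\min\{1,C(r_m/|s|)^{3/2}\}\,ds\le Cr_m.\qquad\square$$

The next lemma shows that the expectile is Lipschitz in information.

**Lemma 3.** *If $Q$ and $Q'$ have second moments at most $L$, then $\{\mathscr E^\tau(Q)-\mathscr E^\tau(Q')\}^2\le C\,\mathrm{KL}(Q\|Q')$.*

*Proof.* Put $t=\mathscr E^\tau(Q')$. By (1) and the Cauchy–Schwarz inequality,
$$\underline c^2\{\mathscr E^\tau(Q)-t\}^2\le\Big\{\int\psi(y-t)\,d(Q-Q')\Big\}^2\le2\int\psi(y-t)^2\,d(Q+Q')\int\big(\sqrt{dQ}-\sqrt{dQ'}\big)^2.$$
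The first integral on the right is bounded, and the second is at most $\mathrm{KL}(Q\|Q')$. □

The fourth lemma is the main step. It bounds the gap between an average of expectiles and the expectile of the average law by the reduction in risk that new observations would bring.

**Lemma 4.** *Let $\mathcal P$ satisfy (C1), (C2) and (C4), and fix $\mathbf x$. Draw $P$ from a finitely supported prior on $\mathcal P$, and then draw $Z_1,\dots,Z_m$ independently from $P$. Put*
$$\bar e=\mathbb E\,e(\mathbf x),\qquad\theta=\mathscr E^\tau(\mathbb EQ_{\mathbf x}),\qquad\gamma=\operatorname{var}\mathbb E\{e(\mathbf x)\mid Z_1,\dots,Z_m\}.$$
*Then $(\bar e-\theta)^2\le C(\gamma+m^{-\alpha})$, where $C$ does not depend on the prior or on $\mathbf x$.*

*Proof.* Suppress $\mathbf x$, and write $u=e-\bar e$, $v=\mathbb Eu^2$ and $b=m^{-a}\le1$. Note that $\gamma\le v\le A^2$. For every square-integrable statistic $S$, conditioning on the sample gives
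$$|\mathbb E(uS)|\le(\gamma\,\mathbb ES^2)^{1/2}.\tag{5}$$
Take $\hat G$ and $\hat w$ from (C4) at $t=\bar e$.

By (1), $uG(\bar e)\ge\underline cu^2$ and $|G(\bar e)|\le\bar c|u|$. Therefore
$$\mathbb E(u\hat G)\ge\underline cv-L'b\sqrt v,\qquad\mathbb E\hat G^2\le C(v+b^{2-2\kappa}).$$
Inserting these in (5) gives $\underline cv\le C(b\sqrt v+\sqrt{\gamma v}+\sqrt\gamma\,b^{1-\kappa})$, and hence
$$v\le C(b^2+\gamma+\sqrt\gamma\,b^{1-\kappa}).$$
The weighted arithmetic–geometric mean inequality gives
$$(\sqrt\gamma\,b^{1-\kappa})^{1+\kappa}=\gamma^{(1+\kappa)/2}(b^{2+2\kappa})^{(1-\kappa)/2}\le\gamma+b^{2+2\kappa}.$$
Since $\gamma$ is bounded, we obtain
$$v^{1+\kappa}\le C(\gamma+b^{2+2\kappa}).\tag{6}$$

Next, applying (1) to the law $\mathbb EQ_{\mathbf x}$ gives $\underline c|\bar e-\theta|\le|\mathbb EG(\bar e)|$. By (1) and (C2), $|G(\bar e)-uw(\bar e)|\le L|u|^{1+\kappa}$. Thus
$$\underline c|\bar e-\theta|\le|\mathbb E\{uw(\bar e)\}|+Lv^{(1+\kappa)/2}.$$
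The second moment of $\hat w$ is bounded, so (5) gives
$$|\mathbb E\{uw(\bar e)\}|\le|\mathbb E(u\hat w)|+L'b\sqrt v\le C\sqrt\gamma+L'b\sqrt v.$$
Finally, $b^2v\le b^4+v^2\le C(b^{2+2\kappa}+v^{1+\kappa})$. Combining the last three bounds with (6) proves the lemma, because $b^{2+2\kappa}\le m^{-\alpha}$. □

Lemma 4 involves a future gain, multiplied by a constant that need not be small. The next lemma removes both difficulties.

**Lemma 5.** *Let $D_0\le\dots\le D_n$ satisfy $|D_t|\le C_0$, and let $\mathcal R\le C_0$ and $\delta\ge1/n$. Suppose that, for some $C_1\ge1$ and all integers $t\ge0$, $m\ge1$ with $t+2m\le n$,*
$$\mathcal R+\max(|D_t|,|D_{t+2m}|)\le C_1(D_{t+2m}-D_t+n\delta/m).\tag{7}$$
*Then $\mathcal R\le C\delta$, where $C$ depends only on $C_0$ and $C_1$.*

*Proof.* Put $z=C_1/(C_1+1)$ and $c=(1-\sqrt z)/6$. We may assume that $\mathcal R>0$ and $cn\ge1$. Let $l_*\ge1$ be the first $l$ with $cnz^{l/2}<1$. For $0\le l<l_*$, set $m_l=\lfloor cnz^{l/2}\rfloor$. Then $m_l\ge cnz^{l/2}/2$ and $2\sum_l m_l\le n/3$.

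Start from $t_0=\lfloor n/2\rfloor$. If $D_{t_0}\ge0$, define $t_{l+1}=t_l+2m_l$ for all $l<l_*$. Otherwise define $t_{l+1}=t_l-2m_l$. All these indices lie in $[0,n]$. In either case $y_l=|D_{t_l}|$ satisfies $y_{l+1}-y_l=|D_{t_{l+1}}-D_{t_l}|$. Hence (7) gives
$$z^{l+1}y_{l+1}-z^ly_l\ge z^{l+1}(\mathcal R/C_1-n\delta/m_l).$$
Summing over $l<l_*$, we find
$$\frac{z\mathcal R}{C_1}\le C_0z^{l_*}+\frac{2\delta}{c}\sum_{l\ge0}z^{l/2}.$$
The conclusion follows from $z^{l_*}\le(cn)^{-2}\le\delta/c^2$. □

**Proof of Theorem 2.** We first bound the Bayes risk for every finitely supported prior, and then apply a minimax theorem.

Draw $P$ from such a prior, and let $J=J(P)$ be any candidate index determined by $P$. Denote its entropy by $H$. Given $P$, draw $Z_1,\dots,Z_n$ and a test pair $(\mathbf X,Y)$ independently from $P$. Put $\xi=e(\mathbf X)$ and, for $0\le t\le n$, define
$$\mathcal F_t=\sigma(\mathbf X,Z_1,\dots,Z_t),\qquad\mathcal F_t^*=\sigma(\mathcal F_t,J).$$
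Let
$$\bar e_t=\mathbb E(\xi|\mathcal F_t),\qquad R_t=\mathbb E(\xi-\bar e_t)^2,\qquad\bar Q_t=\mathbb E(Q_{\mathbf X}|\mathcal F_t),$$
and define $\bar e_t^*,R_t^*,\bar Q_t^*$ in the same way from $\mathcal F_t^*$. Both $R_t$ and $R_t^*$ are nonincreasing and lie in $[0,A^2]$. The Bayes risk is $R_n$. Since $f_J(\mathbf X)$ is $\mathcal F_0^*$-measurable,
$$R_0^*\le\mathbb E\|f_J-e\|^2.\tag{8}$$

The measures $\bar Q_t$ and $\bar Q_t^*$ are the conditional laws of $Y$ given $\mathcal F_t$ and $\mathcal F_t^*$. For $t<n$, exchangeability and the chain rule for mutual information give
$$I_t:=\mathbb E\,\mathrm{KL}(\bar Q_t^*\|\bar Q_t)=I(J;Y\mid\mathbf X,Z_1,\dots,Z_t)\le I(J;Z_{t+1}\mid Z_1,\dots,Z_t).$$
Consequently $\sum_{t<n}I_t\le H$.

Let $t+m\le n$. Apply Lemma 4 at $\mathbf x=\mathbf X$ to the posterior given $\mathcal F_t$, with $Z_{t+1},\dots,Z_{t+m}$ as the new observations. The expected value of the resulting $\gamma$ is $R_t-R_{t+m}$. Thus
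$$\mathbb E\{\bar e_t-\mathscr E^\tau(\bar Q_t)\}^2\le C(R_t-R_{t+m}+m^{-\alpha}).$$
The same argument applies to the starred quantities. By orthogonality, $R_t-R_t^*=\mathbb E(\bar e_t^*-\bar e_t)^2$. The triangle inequality and Lemma 3 therefore yield
$$R_t-R_t^*\le C\{I_t+(R_t-R_{t+m})+(R_t^*-R_{t+m}^*)+m^{-\alpha}\}.\tag{9}$$

Now set
$$\mathcal R=R_n-R_0^*,\qquad D_t=(R_0^*-R_t^*)-(R_t-R_n).$$
The sequence $D_t$ is nondecreasing, and both bracketed terms are nonnegative. Hence
$$R_t-R_t^*=\mathcal R+(R_0^*-R_t^*)+(R_t-R_n)\ge\mathcal R+|D_t|.$$
If $t+2m\le n$, there is $s\in\{t,\dots,t+m-1\}$ with $I_s\le H/m$. Applying (9) at $s$ gives
$$\mathcal R+|D_s|\le C(D_{t+2m}-D_t+H/m+m^{-\alpha}).$$
Both $|D_t|$ and $|D_{t+2m}|$ are at most $|D_s|+D_{t+2m}-D_t$. Since $\alpha\le1$, condition (7) holds with $\delta=H/n+n^{-\alpha}$.

Lemma 5, (8) and the inequality $H\le\mathbb E\log(1/\pi_J)$ now give
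$$R_n\le\mathbb E\Big\{\|f_J-e\|^2+\frac{C\log(1/\pi_J)}{n}\Big\}+Cn^{-\alpha}.\tag{10}$$
The constant does not depend on the prior or on the map $J$. Choose $J(P)$ to minimize the expression in braces. A minimizer exists because only finitely many $\pi_j$ exceed any positive number.

It remains to pass to a single estimator. Let $\mathcal D$ be the set of measurable functions of $(z_1,\dots,z_n,\mathbf x)$ with values in $[-A,A]$, modulo Lebesgue null sets. It is convex and weak* compact in $L_\infty$. By (C1), weak* convergence implies weak convergence in $L_2(P^n\otimes P_{\mathbf X})$. The risk under each $P$ is therefore convex and weak* lower semicontinuous on $\mathcal D$.

The minimax theorem of Fan (1953) states, in particular, that $\min_{\mathcal D}\sup_{\mathcal M}\Phi=\sup_{\mathcal M}\min_{\mathcal D}\Phi$ when $\mathcal D$ is compact, Hausdorff and convex, $\mathcal M$ is convex, and $\Phi$ is convex and lower semicontinuous on $\mathcal D$ and affine on $\mathcal M$. Let $\mathcal M$ be the finitely supported priors, and let $\Phi$ be the prior mean of the left side of (4) minus its right side. By (10), $\sup\min\Phi\le0$. Hence one element of $\mathcal D$ satisfies (4) for every $P$. □

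We turn to the lower bounds, all of which use the following construction.

**A family of laws.** Let $\nu_0$ have distribution function $t^\kappa$ on $[0,1]$, and let $\nu_-$ and $\nu_+$ be uniform on $[-3,-2]$ and $[2,3]$. Put
$$Q^0=p_0\nu_0+p_-\nu_-+p_+\nu_+,\qquad p_0=\underline c/2,\quad p_-+p_+=1-p_0.$$
Since $p_0|\int\psi\,d\nu_0|<\frac52\underline c(1-p_0)$, we can choose $p_\pm>0$ so that $\mathscr E^\tau(Q^0)=0$.

Let $\zeta(y)=(2y-5)I(2\le y\le3)$, so that $\int\zeta\,dQ^0=0$. For small $|s|$, define $dQ^s=(1+s\zeta)\,dQ^0$ and $\Lambda(s)=\mathscr E^\tau(Q^s)$. For $|t|\le1$,
$$\int\psi(y-t)\,dQ^s=-w_0t+\frac{(2\tau-1)p_0}{1+\kappa}\,t_+^{1+\kappa}+\frac{\tau p_+}{6}\,s,$$
where $w_0=\tau+(1-2\tau)p_-$. Solving for the zero gives
$$\Lambda(s)=c_1s+c_2s_+^{1+\kappa}+O(|s|^{1+2\kappa}),\qquad c_1>0,\quad c_2\ne0.\tag{11}$$
This is where $\tau\ne1/2$ is used.

Fix a nonzero $\phi\in C_c^\infty((0,1)^d)$ with $0\le\phi\le1$. Cut $[0,1]^d$ into $k=K^d$ equal cubes, and let $\phi_l$ be the copy of $\phi$, translated and rescaled in its argument, on cube $l$. Take $\mathbf X$ uniform and
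$$Q_{\mathbf x}=Q^{s(\mathbf x)},\qquad s(\mathbf x)=\rho\sum_{l=1}^kU_l\phi_l(\mathbf x),\qquad|U_l|\le1.$$
Both $F(t|\mathbf x)$ and $G(t,\mathbf x)$ are affine in $s(\mathbf x)$, with slopes bounded by one. Hence there is $c_0\in(0,1]$ such that all these laws belong to $\mathcal P(\beta,\kappa,L)$, and satisfy $|e|\le1$, whenever $\rho\le c_0K^{-\beta}$.

For $\omega\in\{0,1\}$, let $\mu_\omega$ be a finitely supported law on $[-1,1]$ with mass at least $1/2$ at zero. Draw the $U_l$ independently from $\mu_\omega$. Denote the marginal law of the sample by $\mathbb P_\omega$, the prior mean of $e$ by $f_\omega$, and its posterior mean by $\bar e_\omega$.

**Lemma 6.** *Suppose that $\epsilon=n\rho^2/k\le1$.*

*(a) $\mathbb E_\omega\|\bar e_\omega-f_\omega\|^2\le C\rho^2\epsilon$.*

*(b) If $\mu_0$ and $\mu_1$ have the same first $q$ moments, then $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le Ck\epsilon^{q+1}$.*

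*(c) If $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le1/2$, then for the candidates $f_0,f_1$ every estimator has worst-case remainder at least*
$$\|f_1-f_0\|^2/16-C\rho^2\epsilon.$$
*For estimators in the span of $f_0,f_1$, the same bound holds with $\epsilon$ replaced by $1/k$.*

*Proof.* Let $\mathbb E^0$ denote expectation when $s\equiv0$. If $U_l=u$, cube $l$ contributes the likelihood ratio
$$\mathcal L_u=\prod_{i=1}^n\{1+u\rho\phi_l(\mathbf X_i)\zeta(Y_i)\}=1+\sum_{j\ge1}u^jV_j.$$
Under $\mathbb E^0$, the variables $\phi_l(\mathbf X_i)\zeta(Y_i)$ are independent and centered. So the $V_j$ are orthogonal, and
$$\mathbb E^0V_j^2\le\binom nj(\rho^2/k)^j\le\epsilon^j/j!.$$
The atom at zero ensures that $\bar{\mathcal L}_\omega=\int\mathcal L_u\,d\mu_\omega\ge1/2$. Given the design, different cubes are independent.

For (a), fix $\mathbf x$ in cube $l$ and put $g(u)=\Lambda(\rho u\phi_l(\mathbf x))-f_\omega(\mathbf x)$. Then $\int g\,d\mu_\omega=0$ and $|g|\le C\rho$. By Bayes' formula,
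$$\mathbb E_\omega\{\bar e_\omega(\mathbf x)-f_\omega(\mathbf x)\}^2=\mathbb E^0\frac{\{\int g(u)(\mathcal L_u-1)\,d\mu_\omega\}^2}{\bar{\mathcal L}_\omega}\le C\rho^2\sum_{j\ge1}\frac{\epsilon^j}{j!}\le C\rho^2\epsilon.$$

For (b), condition on the design and bound each cube's divergence by the $\chi^2$ divergence. This gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le2k\,\mathbb E^0(\bar{\mathcal L}_1-\bar{\mathcal L}_0)^2\le8k\sum_{j>q}\epsilon^j/j!.$$

For (c), draw $\omega$ uniformly. The worst-case remainder is at least
$$\mathbb E\|\hat e-e\|^2-\mathbb E\|f_\omega-e\|^2=\mathbb E\|\hat e-f_\omega\|^2-2\,\mathbb E\langle\hat e-f_\omega,e-f_\omega\rangle.\tag{12}$$
Pinsker's inequality gives $\int\min(d\mathbb P_0,d\mathbb P_1)\ge1/2$, so $\mathbb E\|\hat e-f_\omega\|^2\ge\|f_1-f_0\|^2/8$. In the last term of (12), we may replace $e$ by $\bar e_\omega$. The inequality $2\langle f,g\rangle\le\|f\|^2/2+2\|g\|^2$ and part (a) prove the first claim.

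If $\hat e$ lies in the span, we may instead replace $e-f_\omega$ by its projection on the span, which has dimension at most two. For a fixed $g$ with $\|g\|=1$, independence of the $U_l$ gives
$$\mathbb E_\omega\langle g,e-f_\omega\rangle^2\le\sum_l\frac{C\rho^2}{k}\int_{\text{cube }l}g^2=\frac{C\rho^2}{k}.$$
This proves the second claim. □

**Choice of the priors.** For any $q\ge1$, the functions $1,u,\dots,u^q,u_+^{1+\kappa}$ are linearly independent on $[-1,1]$. Hence some finitely supported signed measure annihilates the first $q+1$ of them but not the last. Normalize its positive and negative parts, and mix each equally with the point mass at zero. The resulting $\mu_0,\mu_1$ have the same first $q$ moments. By (11), for all sufficiently small $\rho$,
$$\|f_1-f_0\|^2\ge c_q\rho^{2+2\kappa}.\tag{13}$$
Lower bounds for a list of candidates extend to larger $M$ by repeating candidates.

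**Proof of Theorem 1.** *Upper bound.* Lemma 1 with $h=m^{-1/\{d+2\beta(1-\kappa)\}}$ verifies (C4) with
$$a=\frac{\beta}{d+2\beta(1-\kappa)}.$$
Theorem 2 with $\pi_j=1/M$ gives $\Delta_{n,M}\le C\{(\log M)/n+n^{-2a(1+\kappa)}\}$. Lemma 2 gives $\Delta_{n,M}\le Cn^{-2\beta/(2\beta+d)}$; for $n<5$, use the zero estimator. Together these imply the upper bound in (3).

*Lower bound, first term.* Take
$$K=\Big\lfloor\min\{\log_2M,\ n^{d/(2\beta+d)}\}^{1/d}\Big\rfloor\ge1,\qquad\rho=c'\sqrt{k/n},$$
with $c'\le c_0$ small. Then $\rho\le c_0K^{-\beta}$ and $\epsilon=c'^2$. Let the $U_l$ be uniform on $\{0,1\}$, and take the $2^k\le M$ possible expectile functions as candidates. The best candidate has zero loss. By (11), the integrated prior variance of $e$ is at least $c\rho^2$. By Lemma 6(a), the Bayes risk is at least $c\rho^2-C\rho^2\epsilon$. For small $c'$, this has order $k/n$, which is the order of the first term in (3).

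*Lower bound, second term.* Fix $q\ge1$ with $2\beta\kappa(q+1)>d$, and use the priors in (13). For a constant $K_0\ge1$, set
$$K=\lceil K_0n^{1/\{d+2\beta(1-\kappa)\}}\rceil,\qquad\rho=c_0K^{-\beta}.$$
Then
$$\epsilon/\rho^{2\kappa}\le nK^{-d-2\beta(1-\kappa)}\le K_0^{-d},\qquad k\epsilon^{q+1}\le K^{d-2\beta\kappa(q+1)}.$$
For large $K_0$, Lemma 6(b), Lemma 6(c) and (13) give
$$\Delta_{n,2}\ge(c_q/16-CK_0^{-d})\rho^{2+2\kappa}\ge c\,n^{-2\beta(1+\kappa)/\{d+2\beta(1-\kappa)\}}.$$
The exponent here is at least one exactly when $4\beta\kappa\ge d$. □

**Proof of Proposition 1.** In the construction, give $\nu_-$ and $\nu_+$ infinitely differentiable densities, bounded by 2, supported in the same intervals and symmetric about their centers. Give $\nu_0$ such a density on $[-1,1]$, positive at zero. The conditional densities then have the stated smoothness.

The function $t\mapsto\int\psi(y-t)\,dQ^0$ has second derivative $(2\tau-1)p_0\nu_0(0)\ne0$ at zero. So (11) becomes $\Lambda(s)=c_1s+c_2s^2+O(|s|^3)$ with $c_2\ne0$. Lemma 6 is unaffected. Take
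$$\mu_0=\delta_0,\qquad\mu_1=\tfrac12\delta_0+\tfrac14(\delta_{-1}+\delta_1),\qquad q=1,$$
so that $\|f_1-f_0\|^2\ge c\rho^4$ for small $\rho$.

Set $K=\lceil K_0n^{2/(4\beta+d)}\rceil$ and $\rho=c_0K^{-\beta}$. Then $k\epsilon^2\le n^2K^{-4\beta-d}\le K_0^{-d}$. Since $\beta<d/4$, we also have $\epsilon/\rho^2=n/k\le K_0^{-d}$. For large $K_0$, Lemma 6 gives the lower bound $c\rho^4\asymp n^{-8\beta/(4\beta+d)}$. □

**Proof of Theorem 3.** (a) We have $|\tilde Y_i|\le B$ and $|f_j|\le B$. By induction, $|z_{j,i}|\le4B^2$ and $\sum_jW_{j,i}z_{j,i}=0$, so the weights remain a probability vector. Using $W_{j,N+1}\le1$ and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain
$$\sum_iz_{j,i}\le16B^2\log M+\frac14\sum_i\{f_j(\mathbf X_i)-g_i(\mathbf X_i)\}^2.\tag{14}$$

Condition on the first $6m$ observations, and write $\mathbb E(\tilde Y_i|\mathbf X_i=\mathbf x)=e(\mathbf x)+b(\mathbf x)$. Then
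$$\begin{aligned}\|g_i-e\|^2-\|f_j-e\|^2&=2\langle f_j-g_i,e-g_i\rangle-\|f_j-g_i\|^2\\&\le2\langle f_j-g_i,e+b-g_i\rangle-\tfrac12\|f_j-g_i\|^2+2\|b\|^2.\end{aligned}$$
The function $g_i$ depends only on earlier observations. Taking expectations in (14) and applying Jensen's inequality gives
$$\mathbb E\|\hat e-e\|^2\le\|f_j-e\|^2+\frac{32B^2\log M}{N}+2\,\mathbb E\|b\|^2.$$

By (1), pointwise in $\mathbf x$, we have $b=\tilde w^{-1}\int_{\tilde e}^e\{w(t)-\tilde w\}\,dt$. Condition (C2) then gives
$$|b|\le C|\tilde e-e|\{|\tilde e-e|^\kappa+|\tilde w-w(\tilde e)|\}.$$
Given $\tilde e$, Lemma 1 bounds the mean square of $\tilde w-w(\tilde e)$ by $Cr_m^2$. Lemma 2 now yields $\mathbb E\|b\|^2\le Cr_m^{2+2\kappa}$, which proves (a).

(b) Fix $\eta'\in(0,d)$ and $q\ge1$ with $\eta'(q+1)>d$. Use the priors in (13), and set
$$K=\lceil K_0n^{1/(2\beta+d-\eta')}\rceil,\qquad\rho=c_0K^{-\beta}.$$
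Then $\epsilon\le K^{-\eta'}$, so $k\epsilon^{q+1}$ is small for large $K_0$. Since $2\beta\kappa<d$, the ratio $k^{-1}/\rho^{2\kappa}=c_0^{-2\kappa}K^{2\beta\kappa-d}$ is also small. Lemma 6(b), the second claim of Lemma 6(c), and (13) give
$$\Delta_{n,M}^{\rm span}\ge c\rho^{2+2\kappa}\ge c\,n^{-2\beta(1+\kappa)/(2\beta+d-\eta')}.$$
Taking $\eta'$ small enough proves (b). The last assertion of the theorem follows because $2\beta(1+\kappa)\ge2\beta+d$ exactly when $\beta\kappa\ge d/2$. □
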